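# A SHORT PROOF OF THE (1 − 1/e)-APPROXIMATION FOR MONOTONE SUBMODULAR MAXIMIZATION OVER A MATROID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:2^X\to\mathbb R_+$ be a monotone submodular function given by a value oracle, and let $(X,\mathcal I)$ be a matroid given by a membership oracle. Calinescu, Chekuri, Pál, and Vondrák [*SIAM J. Comput.*, 40 (2011), pp. 1740–1766] proved that a randomized polynomial-time algorithm finds an independent set of expected value at least $(1-1/e)\max_{S\in\mathcal I}f(S)$. We give a short, elementary proof of this theorem, with no $\epsilon$ loss in the ratio. The algorithm is a discrete-time relative of the Poisson process of Ganz Rozenman, Kulik, Schwartz, and Singh. It fixes one element of a base and repeatedly replaces a random one of the others greedily, judging a base by the expected value of the part that the remaining steps will leave untouched. The analysis rests on a one-step inequality like the one for the classical greedy algorithm. It needs no continuous relaxation, rounding, continuous-time process, or Chernoff bound.

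**Key words.** monotone submodular set function, matroid, greedy algorithm, approximation algorithm

**AMS subject classifications.** 68W20, 68W25, 05B35

## 1. Introduction.

We consider a ground set $X$ of $n$ elements, a matroid $\mathcal M=(X,\mathcal I)$ of rank $d$, and a function $f:2^X\to\mathbb R_+$. The function is *monotone*, meaning that $f(A)\le f(B)$ whenever $A\subseteq B$, and *submodular*, meaning that

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)$$

for all $A,B\subseteq X$. An algorithm may ask for the value $f(S)$ of a set (a value query) and whether $S\in\mathcal I$ (a membership query). Its task is to find an independent set whose value is close to $OPT=\max_{S\in\mathcal I}f(S)$.

**The optimal ratio.** The greedy algorithm achieves the ratio $1-(1-1/d)^d>1-1/e$ on a uniform matroid [13], but only $1/2$ on a general one [6]. Even for uniform matroids, no constant above $1-1/e$ is achievable with polynomially many value queries [12]. Calinescu, Chekuri, Pál, and Vondrák closed this gap.

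THEOREM 1.1 ([4, Theorem 1.1]). *There is a randomized polynomial-time algorithm that, given a value oracle for a monotone submodular function $f:2^X\to\mathbb R_+$ and a membership oracle for a matroid $(X,\mathcal I)$, returns $S\in\mathcal I$ with $\mathbf E[f(S)]\ge(1-1/e)\,OPT$.*

Our contribution is a simpler proof, given in section 3. It consists of one lemma about a single step of the algorithm, a variance bound, and a geometric series. Beyond the definitions, the only fact about matroids that it needs is Brualdi's exchange lemma [1], which we derive from Hall's theorem in Appendix A.

**Remarks on efficiency.** We count an oracle query, an arithmetic operation, and the drawing of a uniform random integer as one step each. The algorithm makes $\tilde O(n^3d^5)$ value queries, all on independent sets. A sharper sampling bound lowers this to $\tilde O(n^2d^5)$; see the end of section 3. Much faster algorithms are known if a fixed $\epsilon$ may be lost in the ratio [14].

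**Prior and related work.** The proof in [4] runs a continuous greedy process on the multilinear extension $F$ of $f$. It then discretizes the process, controls the sampling errors by Chernoff bounds, and converts the fractional solution to a base by pipage rounding.

Filmus and Ward [5] avoid rounding by running local search on a weighted average of $f$ over the subsets of the current base. This calls for specially designed weights and for a convergence analysis of local search with a sampled objective. Buchbinder and Feldman [2] give a deterministic variant whose local optima have a short analysis. It achieves $1-1/e-\epsilon$ in time exponential in $1/\epsilon$, so it does not by itself give Theorem 1.1.

The closest work, and the simplest earlier approach that we know, is that of Ganz Rozenman, Kulik, Schwartz, and Singh [8]; see [7, 11] for extensions. They maintain a base $A$ and run a Poisson process of rate $d/t$ on $[\epsilon,1]$. At each event they find a maximum-weight base for the weights $\nabla F(t\mathbf 1_A)$, match it to $A$, and perform a random one of the resulting swaps. They also observe that other swap rules work if they are good enough on average. Their analysis takes place in continuous time and gives the ratio $(1-\epsilon)(1-1/e)$ when gradients are exact. To obtain Theorem 1.1 from it, one must also account for sampling and remove the $\epsilon$.

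We take from [8] the plan of making $O(d\log(1/\epsilon))$ or slightly more random single swaps, guided by an ever larger random part of the current base. The simplification comes from the choice of that part: we use the elements that survive the algorithm's own remaining steps. With this choice, deleting an element costs nothing, by an exact identity. The clock, the multilinear extension, and all derivatives and limits then become unnecessary, and no discretization error takes their place.

Other ingredients also have precedents. Random swaps were analyzed through Brualdi's lemma in [3]. For partition matroids, the algorithm of [9] makes greedy choices against a random selection that is revealed only at the end. Guessing one element of the optimum to absorb small errors is the partial enumeration technique [10], which serves the same purpose in [4, 5].

## 2. Overview of techniques.

### 2.1. Preliminaries.

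We write $A+z$ for $A\cup\{z\}$, $A-z$ for $A\setminus\{z\}$, and $[k]$ for $\{1,\dots,k\}$.

**Submodular functions.** Let $f_A(z)=f(A+z)-f(A)$. As $f$ is monotone and submodular,

$$f_A(z)\ge f_{A'}(z)\ge 0\qquad\text{for all }A\subseteq A'\subseteq X\text{ and }z\in X. \tag{2.1}$$

Adding the elements of a set $Z$ to $A$ one at a time therefore gives

$$\sum_{z\in Z}f_A(z)\ \ge\ f(A\cup Z)-f(A). \tag{2.2}$$

**Matroids.** The family $\mathcal I$ of independent sets is nonempty and closed under taking subsets. It has the *augmentation property*: if $A,B\in\mathcal I$ and $|A|<|B|$, then $A+z\in\mathcal I$ for some $z\in B\setminus A$. A *base* is a maximal independent set, and every base has $d$ elements. Any independent set can be extended to a base with $n$ membership queries.

If $d\le1$, the problem is solved exactly by trying all independent sets. From now on we assume $d\ge2$ and put $k=d-1$.

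LEMMA 2.1 (Brualdi [1]). *Let $B=\{x,b_1,\dots,b_k\}$ and $O$ be bases, both containing $x$. The elements of $O-x$ can be numbered $o_1,\dots,o_k$ so that $B-b_i+o_i$ is a base for every $i\in[k]$.*

### 2.2. Our approach.

We keep a base $B=\{x,b_1,\dots,b_k\}$. The element $x$ never changes, and we say that $b_i$ occupies *slot* $i$. A step empties a uniformly random slot $i$ and refills it. Its possible outcomes are

$$\mathcal N_i(B)=\{B-b_i+z:\ z\in X,\ B-b_i+z\text{ is a base}\},$$

where $z$ takes slot $i$. This family has at most $n$ members, and $B$ is one of them.

**The value of the survivors.** For a set of slots $H\subseteq[k]$, let $B\ominus H=B\setminus\{b_j:j\in H\}$. Let $H_m$ be the set of slots seen in $m$ independent uniform draws from $[k]$, and define

$$\Phi_m(B)=\mathbf E[f(B\ominus H_m)],\qquad q_m=\Pr[i\notin H_m]=(1-1/k)^m,$$

with $q_0=1$. Thus $\Phi_m(B)$ is the expected value of the part of $B$ that $m$ further steps leave untouched. We have

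$$\Phi_0(B)=f(B)\qquad\text{and}\qquad f(\{x\})\le\Phi_m(B)\le OPT. \tag{2.3}$$

A step that will be followed by $m$ more steps refills its slot so as to maximize $\Phi_m$.

The intuition is as follows. Call an inserted element *final* if its slot is never drawn again. The set of final elements only grows, so in hindsight the output is built by insertions alone, as in the classical greedy algorithm. An element inserted with $m$ steps to go is final with probability $q_m$. It should then close about a $1/k$ fraction of the gap to $OPT$. Since $\sum_{m\ge0}q_m=k$, the gap should shrink by a factor of about $e$ in total. Section 3 makes this precise.

## 3. The algorithm and its analysis.

Set

$$\delta=\frac1{14d},\qquad T=\lceil k\ln(k/\delta)\rceil,\qquad N=n\,(T/\delta)^2 .$$

ALGORITHM **DropAndRefill**$(x)$:

1. Extend $\{x\}$ to an arbitrary base $B=\{x,b_1,\dots,b_k\}$.
2. For $m=T-1,T-2,\dots,0$:
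   - Draw $i\in[k]$ uniformly at random.
   - For each $B'\in\mathcal N_i(B)$, estimate $\Phi_m(B')$ by the mean of $N$ fresh independent samples of $f(B'\ominus H_m)$.
   - Replace $B$ by a member of $\mathcal N_i(B)$ with the largest estimate.
3. Return $B$.

**The algorithm.** Run **DropAndRefill**$(x)$ for every $x$ with $\{x\}\in\mathcal I$, and output the returned base of largest value.

The output is a base, and the running time is polynomial. The estimates use at most $n^2TN=\tilde O(n^3d^5)$ value queries.

By monotonicity, some base $O$ has $f(O)=OPT$. Submodularity and nonnegativity give $f(O)\le\sum_{o\in O}f(\{o\})$, so some $x\in O$ satisfies

$$f(\{x\})\ge OPT/d. \tag{3.1}$$

We fix this $O$ and this $x$. It suffices to analyze the run **DropAndRefill**$(x)$.

### 3.1. A single step.

The first lemma bounds the progress of a step that knows $\Phi_m$ exactly.

LEMMA 3.1. *Let $B=\{x,b_1,\dots,b_k\}$ be a base, let $m\ge0$, and let $V=\frac1k\sum_{i=1}^k\max_{B'\in\mathcal N_i(B)}\Phi_m(B')$. Then*

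$$V-\Phi_{m+1}(B)\ \ge\ \frac{q_m}{k}\,(OPT-V).$$

*Proof.* Number $O-x$ as in Lemma 2.1, and let $B_i=B-b_i+o_i\in\mathcal N_i(B)$. Write $H=H_m$. The set $B_i\ominus H$ consists of $B\ominus(H+i)$, together with $o_i$ if $i\notin H$. Hence

$$\Phi_m(B_i)=\mathbf E\big[f(B\ominus(H+i))\big]+\mathbf E\big[\mathbf 1_{i\notin H}\,f_{B\ominus(H+i)}(o_i)\big]. \tag{3.2}$$

A uniformly random $i$ is just one more draw. So the average over $i$ of the first term is exactly $\Phi_{m+1}(B)$.

We claim that the second term is at least $q_m\,\mathbf E[f_{B\ominus H}(o_i)]$. This is clear if $q_m=0$. Otherwise, obtain $H'$ from $H$ by repeating each draw that gave $i$ until it gives another slot. Then $H'$ is distributed as $H$ conditioned on $i\notin H$. Also $H'+i\supseteq H$, so $B\ominus(H'+i)\subseteq B\ominus H$. By (2.1), the second term is

$$q_m\,\mathbf E\big[f_{B\ominus(H'+i)}(o_i)\big]\ \ge\ q_m\,\mathbf E\big[f_{B\ominus H}(o_i)\big],$$

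as claimed.

Since $B\ominus H$ contains $x$, (2.2) and monotonicity give $\sum_i f_{B\ominus H}(o_i)\ge OPT-f(B\ominus H)$. Averaging (3.2) over $i$, we obtain

$$V\ \ge\ \frac1k\sum_{i=1}^k\Phi_m(B_i)\ \ge\ \Phi_{m+1}(B)+\frac{q_m}{k}\big(OPT-\Phi_m(B)\big).$$

Finally, $\Phi_m(B)\le V$, because $B$ belongs to every $\mathcal N_i(B)$. ∎

The second lemma bounds the cost of using estimates.

LEMMA 3.2. *If the step with index $m$ starts from the base $B$, then the base $B^+$ that it selects satisfies $\mathbf E[\Phi_m(B^+)]\ge V-(\delta/T)\,OPT$, with $V$ as in Lemma 3.1.*

*Proof.* Condition on the slot $i$, and let $\Delta$ be the largest absolute error among the at most $n$ estimates. Then $\Phi_m(B^+)\ge\max_{B'\in\mathcal N_i(B)}\Phi_m(B')-2\Delta$. Every sample lies in $[0,OPT]$, so each estimate has variance at most $OPT^2/(4N)$. The estimates are unbiased and $\Delta^2$ is at most the sum of their squared errors. Therefore

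$$2\,\mathbf E[\Delta]\le2\sqrt{\mathbf E[\Delta^2]}\le\sqrt{n/N}\;OPT=(\delta/T)\,OPT.$$

Averaging over $i$ gives the lemma. ∎

### 3.2. The approximation guarantee.

*Proof of Theorem* 1.1. Let $B^{(m)}$ be the base when $m$ steps remain, so that $B^{(T)}$ is the initial base and $B^{(0)}$ is the one returned. Put

$$D_m=OPT-\mathbf E[\Phi_m(B^{(m)})]\ge0,\qquad \rho=1-\frac1d=\Big(1+\frac1k\Big)^{-1}.$$

By (2.3) and (3.1), $D_0=OPT-\mathbf E[f(B^{(0)})]$ and $D_T\le\rho\,OPT$.

Lemma 3.1 can be rewritten as $(1+q_m/k)(OPT-V)\le OPT-\Phi_{m+1}(B)$. Apply this and Lemma 3.2 with $B=B^{(m+1)}$, and take expectations. For $0\le m<T$ we get

$$D_m\ \le\ \frac{D_{m+1}}{1+q_m/k}+\frac\delta T\,OPT\ \le\ \rho^{\,q_m}D_{m+1}+\frac\delta T\,OPT,$$

where the second step uses Bernoulli's inequality $(1+1/k)^q\le1+q/k$ for $q\in[0,1]$. The exponents add up to

$$\sum_{m=0}^{T-1}q_m=k-k(1-1/k)^T\ \ge\ k-ke^{-T/k}\ \ge\ k-\delta .$$

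Each factor $\rho^{q_m}$ is at most $1$, and $\rho^{-\delta}\le2^\delta\le1+\delta$. Unrolling the recurrence therefore gives

$$D_0\ \le\ \big(\rho^{\,d-\delta}+\delta\big)\,OPT\ \le\ \big(\rho^{\,d}+2\delta\big)\,OPT .$$

Finally, $d\ln\rho\le-1-\frac1{2d}$, and $e(2d+1)\le7d$ because $d\ge2$. Hence

$$\rho^{\,d}\ \le\ \frac{1}{e\,\big(1+\frac1{2d}\big)}\ =\ \frac1e-\frac1{e(2d+1)}\ \le\ \frac1e-\frac1{7d}\ =\ \frac1e-2\delta .$$

Thus $D_0\le OPT/e$, that is, $\mathbf E[f(B^{(0)})]\ge(1-1/e)\,OPT$. ∎

*Remark.* In Lemma 3.2 one can use Hoeffding's lemma and the maximal inequality for sub-Gaussian variables in place of the variance bound. These give $\mathbf E[\Delta]\le OPT\sqrt{\ln(2n)/(2N)}$. Then $N=\lceil2\ln(2n)(T/\delta)^2\rceil$ samples suffice, for a total of $\tilde O(n^2d^5)$ value queries.

## 4. Conclusions.

Once a base is measured by the part of it that will survive, the optimal ratio for a general matroid follows from nearly the same recurrence as for a cardinality constraint. The proof even ends at the same quantity, $1-(1-1/d)^d$, less the error $2\delta$ from stopping after $T$ steps and from sampling. The exchange property enters the analysis once, to assign an element of the optimum to each slot, and the algorithm never computes that assignment.

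The argument uses single-element exchanges between bases. It therefore does not replace the continuous greedy process of [4] for other down-monotone polytopes.

## Appendix A. Proof of the exchange lemma.

We include the standard proof of Lemma 2.1. Join $i\in[k]$ to $o\in O-x$ if $B-b_i+o$ is a base. We need a perfect matching in this bipartite graph, whose two sides have size $k$. By Hall's theorem, one exists if every nonempty $J\subseteq[k]$ has at least $|J|$ neighbors.

Let $C=B\setminus\{b_j:j\in J\}$. Augmenting $C$ from $O$ until it becomes a base gives $|J|$ elements $o\in O\setminus C$ with $C+o\in\mathcal I$. None of them is $x$, since $x\in C$. For each such $o$, augment $C+o$ from $B$ to a base $B'$. Then $C\subseteq B'-o\subseteq B$ and $|B'-o|=d-1$, so $B'-o=B-b_i$ for some $i\in J$. Hence $o$ is a neighbor of $J$. ∎
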